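\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\setenumerate[1]{label={(\arabic*)}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\data}{\mathcal{D}}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Fpop}{F_{\textup{pop}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\tG}{\widetilde{\Gamma}}
\newcommand{\tD}{\widetilde{\Delta}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sU}{\mathsf{U}}

\title{Private Optimization in Unknown Norms}
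\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for differentially private convex optimization are usually given a norm in which every loss is Lipschitz. We determine how the cost of privacy grows with the dimension $d$ when the geometry is itself part of the private data.

First, we allow each sample to carry its own \emph{local norm}, built from $m$ arbitrary seminorms and varying from point to point. For bounded losses that are Lipschitz in these norms, convex or not, we obtain excess empirical risk $\tO(d/(n\eps))$, which is optimal, and excess population risk $\tO(\sqrt{d/n}+d/(n\eps))$. The dependence on $m$ is polylogarithmic, and the dependence on the Euclidean Lipschitz constant is doubly logarithmic. The result covers clipped regression in sample-dependent norms, clipped polyhedral losses, and arbitrary Boolean combinations of linear inequalities. The algorithm is an exponential mechanism whose base measure is a data-dependent determinant.

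Second, we show that this rate cannot be reached from low sensitivity and convex sublevel sets alone. Every private minimizer of sensitivity-one quasi-convex functions has additive error $\Omega(d^{3/2}/\eps)$, so the known coordinate-by-coordinate method has the optimal dependence on $d$.
\end{abstract}

\section{Introduction}

Gopi, Lee, Liu, Shen and Tian \cite{GLLST23} extended private convex optimization to arbitrary normed spaces. Suppose all losses are $G$-Lipschitz in one norm, and a regularizer of range $\Theta$ is strongly convex in that norm. Their regularized exponential mechanism then has excess empirical risk $\tO(G\sqrt{\Theta d}/(n\eps))$. The norm is arbitrary, but it is public, and it is the same for all samples and at all points.

Many problems come with no such norm. In regression, the useful norm depends on the covariates. For a linear constraint, it depends on the distance from the current point to the boundary. The only public information may be a Euclidean Lipschitz bound $\Lambda$ that comes from the bit length of the input and is exponential in $d$. The exponential mechanism on a net \cite{MT07} then has excess risk $O(d\log(n\Lambda)/(n\eps))$, which is at least quadratic in $d$. In one dimension, approximate differential privacy can almost remove the factor $\log\Lambda$ \cite{BNS16}. The standard extensions to $d$ dimensions fix one coordinate at a time, and lose further powers of $d$ in doing so.

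We show that this loss can be avoided for a broad class of sums of losses, and that it cannot be avoided for general quasi-convex objectives. Section~\ref{ssec:results} states the results, Section~\ref{ssec:tech} explains the proofs, and Section~\ref{ssec:prior} discusses earlier work.

\subsection{Our results}\label{ssec:results}

Our upper bounds hold under the following assumption. The algorithm is given the numbers $m$, $G$ and $\Lambda$. The seminorms and centers belong to the private samples.

\begin{assumption}\label{ass}
There are an integer $m\ge1$ and numbers $G\ge1$, $\Lambda\ge3$ such that every sample $s$ specifies the following objects.
\begin{enumerate}
\item Seminorms $\norm{\cdot}_{s,l}$ on $\R^d$ and centers $c_{s,l}\in\R^d$, for $l\in[m]$, with $\norm{\cdot}_{s,l}\le\Lambda\norm{\cdot}_2$ and $\norm{c_{s,l}}_{s,l}\le\Lambda$.
\item A loss $f(\cdot;s):\R^d\to[0,1]$ such that for all $x,y\in\R^d$,
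\begin{equation}\label{eq:local}
|f(x;s)-f(y;s)|\le G\max_{l\in[m]}\frac{\norm{x-y}_{s,l}}{1+\norm{x-c_{s,l}}_{s,l}}.
\end{equation}
\end{enumerate}
\end{assumption}

We call the maximum in \eqref{eq:local} the \emph{local norm} of $s$ at $x$. For seminorms of rank one, it is an $\ell_\infty$ version of the Dikin norm of a hyperplane arrangement. Convexity is not assumed. For a dataset $\data=(s_i)_{i\in[n]}$ and a distribution $\mathcal P$ on samples, let
\[
F_\data=\frac1n\sum_{i\in[n]}f(\cdot;s_i),\qquad \Fpop=\E_{s\sim\mathcal P}f(\cdot;s).
\]

\paragraph{Private ERM and SCO in local norms.} Our first result concerns empirical risk minimization (ERM) and stochastic optimization (SCO). Here $\tO$ hides powers of $\log(ndmG)$ only.

\begin{theorem}[Informal, see Theorems~\ref{thm:erm} and~\ref{thm:sco}]\label{thm:inf1}
Under Assumption~\ref{ass}, there are $(\eps,\delta)$-differentially private algorithms with outputs in $\R^d$ whose expected excess empirical and population risks, relative to the best point of the Euclidean unit ball, are respectively
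\[
\tO\Big(\frac{d}{n\eps}\log\frac{\log\Lambda}{\delta}\Big)
\qquad\text{and}\qquad
\tO\Big(\sqrt{\frac dn\log\frac{\log\Lambda}{\delta}}+\frac{d}{n\eps}\log\frac{\log\Lambda}{\delta}\Big).
\]
\end{theorem}

The rate $d/(n\eps)$ is optimal (Proposition~\ref{prop:easy}). Thus, for losses of unit range, passing from a public Euclidean norm to private local norms costs a factor $\sqrt d$, up to logarithms. Some dependence on $\Lambda$ is necessary even when $d=1$, by the lower bound for thresholds \cite{BNSV15}.

The polylogarithmic dependence on $m$ lets one individual hold a whole polyhedron or a piecewise linear model. For example, let each loss be an arbitrary function of the signs of $m$ affine functions with $b$-bit coefficients. Corollary~\ref{cor:signs} minimizes the sum of these losses to additive error $\tO(\eps^{-1}d\log(b/\delta))$, with no margin or feasibility assumption. The exponential mechanism over all possible sign patterns gives $\tO(d^2b/\eps)$.

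\paragraph{Quasi-convex optimization.} The usual abstraction for private optimization without a useful Lipschitz bound forgets the individual samples \cite{BNS16,CLNSS23}. The input is a function with convex sublevel sets, and two inputs are neighbors if they differ by at most $1$ everywhere. Our second result settles the dependence on $d$ in this model.

\begin{theorem}[Informal, see Theorem~\ref{thm:lower}]\label{thm:inf2}
Privately minimizing a $\Lambda$-Lipschitz quasi-convex function on $\R^d$ requires additive error $\Omega(d^{3/2}/\eps)$, already when $\log\Lambda=\mathrm{poly}(d,\log(1/\eps))$ and $\delta=\Theta(\eps/d)$.
\end{theorem}

The matching upper bound, up to logarithms and a factor $2^{O(\log^*\Lambda)}$, follows from \cite{BNS16,BMNS19}. We know of no earlier superlinear lower bound under approximate privacy. The hard functions are logarithms of norms of affine maps, so their geometry is that of a single unknown local norm. The difference between the two theorems is that the algorithm of Theorem~\ref{thm:inf1} sees the individual losses.

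\paragraph{Limitations.} Theorem~\ref{thm:inf1} is information-theoretic. Its setting includes agnostic learning problems that are NP-hard without privacy, and we have not optimized the powers of the logarithms. It does not cover exact membership in arbitrary convex sets. Whether every feasible convex program can be solved privately with $\tO(d/\eps)$ violated constraints remains open.

\subsection{Our techniques}\label{ssec:tech}

\paragraph{A data-dependent base measure.} The exponential mechanism pays $d\log\Lambda$ because the good region may have Lebesgue measure $\Lambda^{-d}$. In the Riemannian volume of the combined local norms, every such region has measure at least $e^{-\tO(d)}$, while the total volume is at most $e^{\tO(d)}(\log\Lambda)^d$. This volume is an analog of the Jeffreys prior. It is not private, because one sample can dominate it near that sample's center.

We therefore sample a point $x$ together with $r$ auxiliary directions, the columns of a matrix $V$, where $r$ is polylogarithmic. Each sample contributes a positive semidefinite matrix, normalized by the size of $(x,V)$ in that sample's own seminorms. If $H(x,V)$ is the sum of these matrices, our base measure has density $\det H(x,V)^{(r+1)/2}$. Removing a sample changes this density little if the sample has leverage $O(\eps/r)$ in $H$. The main work is to show that, with probability $1-\delta$, \emph{every} sample has such small leverage.

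\paragraph{A local comparison.} A global entropy bound would need $r\ge d$ and would give error $d^2$. We argue locally instead, in the spirit of the Peierls argument. Starting from a point with a large leverage score, we add Gaussian noise of effective rank at most $\sigma$ and gain about $r\sigma$ in log-measure. A monotone fixed point determines the noise. Its scale may be as large as $\Lambda$ times the starting scale, but this does not enter the gain. Spectral sparsification then lets us describe the noise from the endpoint of the move, at an information cost of about $\sigma\log\log\Lambda$. For large enough $r$ the gain exceeds the cost.

\paragraph{The lower bound.} We average a mechanism over the group of lower triangular matrices, as in the Hunt--Stein theorem \cite{LR05}. Its error vector becomes almost invariant under bounded triangular maps. Invariance under shears forces the coordinates of the error to increase in magnitude. Invariance under diagonal maps, combined with a correlation test from the fingerprinting literature \cite{BUV14,SU16}, forces $\Omega(d)$ of the logarithmic increments to be of order $\sqrt d$. These increments add up.

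\subsection{Prior work}\label{ssec:prior}

\paragraph{Private optimization in a public norm.} Optimal Euclidean rates are due to \cite{BST14,BFTT19}, and $\ell_p$ geometries were treated in \cite{AFKT21,BGN21}. The regularized exponential mechanism of \cite{GLL22} was extended to general norms in \cite{GLLST23}, which is our starting point. When a good public norm exists, those results give better rates than ours.

\paragraph{Private optimization with large Lipschitz constants.} One-dimensional quasi-concave optimization was introduced in \cite{BNS16}, and \cite{CLNSS23} showed that error of order $2^{\log^*X}$ is necessary on a domain of size $X$. Coordinate-by-coordinate extensions give sample complexities $\tO(d^{2.5}2^{O(\log^*X)})$ \cite{BMNS19,KMST20} and $\tO(d^{5.5}\log^*X)$ \cite{NTY25} for center points and realizable halfspaces on a grid. Recent work studies learning one component at a time \cite{KT26}, and quasi-concave optimization as a tool for evaluating high-dimensional functions \cite{AAS26}. For feasible linear programs with one constraint per individual, polynomial-time algorithms violate $\tO(d^9/\eps)$ \cite{KMMST25}, $\tO(d^4/\eps)$ \cite{ENNV25} and $\tO(d^2/\eps)$ \cite{EN26} constraints; \cite{CZ26} treats conic programs. We do not match their running times.

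\paragraph{Data-dependent geometry.} Control of leverage scores is central to private covariance-aware mean estimation and least squares \cite{BHS23,BHH24}. Our normalization resembles Tyler's estimator \cite{Tyl87} and the Forster transform \cite{For02}. The fixed point in Lemma~\ref{lem:move} is related to the leverage-reducing weights of \cite{CLMMPS15}, and Lemma~\ref{lem:desc} uses leverage-based sampling as in \cite{SS11}.

\section{Preliminaries}

\paragraph{General notation.} Logarithms are natural unless a base is shown. For $A\succeq0$, let $\norm{v}_A^2=v^\top Av$. For matrices, $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_1$ denote the operator, Frobenius and trace norms. Inequalities between vectors are coordinatewise.

\paragraph{Privacy.} A mechanism $\mech$ is $(\eps,\delta)$-differentially private if $\Pr[\mech(\data)\in S]\le e^\eps\Pr[\mech(\data')\in S]+\delta$ for all events $S$ and all neighboring inputs. Datasets are neighbors if they differ in one sample. We assume $\eps\in(0,1]$ and $\delta\in(0,\frac12)$.

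\paragraph{Matrices.} The first claim below follows from the Cauchy--Binet formula, and the others by diagonalization.

\begin{fact}\label{fact:det}
For $\mu>0$ and $A_j\succeq0$, the function $h\mapsto\log\det(\mu I+\sum_je^{-h_j}A_j)$ is convex. If $Z\succeq0$, then $\det(I+Z)\ge1+\tr Z$. If also $\tr Z\le1$, then $\det(I-Z)\ge1-\tr Z$.
\end{fact}

\paragraph{Probability.} We use a standard matrix concentration bound and an estimate for Gaussian noise.

\begin{lemma}\label{lem:conc}
Let $Z_t=u_tY_t$ be finitely many independent $d\times d$ matrices, where $0\preceq Y_t\preceq I/K$, and $u_t$ is either $1$ or a standard exponential variable independent of $Y_t$. Suppose $\sum_t\E Z_t\preceq I$. For $\xi\in(0,1]$,
\[
\Pr\Big[\big\lVert\textstyle\sum_t(Z_t-\E Z_t)\big\rVert>\xi\Big]\le2de^{-K\xi^2/8}.
\]
\end{lemma}
\begin{proof}
By \cite[Theorem 3.6]{Tro12}, independent symmetric matrices $X_t$ satisfy $\Pr[\lambda_{\max}(\sum X_t)\ge\xi]\le e^{-s\xi}\tr\exp(\sum\log\E e^{sX_t})$ for $s>0$. For $|s|\le K/2$ we have $\log\E e^{sZ_t}\preceq(s+2s^2/K)\E Y_t$. Apply the bound to the matrices $\pm Z_t$ and the constant summand $\mp\sum\E Z_t$, with $s=K\xi/4$.
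\end{proof}

\begin{lemma}\label{lem:gauss}
Let $V\in\R^{d\times r}$ with $r\ge4$, and obtain $V'$ by adding independent $\Nor(0,\Delta/r)$ noise to each column. Let $A\succeq0$, $v=\tr V^\top AV$, $v'=\tr V'^\top AV'$ and $a=\tr A\Delta>0$. For every $p>0$,
\[
\E v'=v+a,\qquad \E[1/v']\le2/a,\qquad \E\log(p+v')\ge\log\max(p+v,\,a/2).
\]
\end{lemma}
\begin{proof}
In an eigenbasis of $A^{1/2}\Delta A^{1/2}$ we have $v'=\sum_k\norm{b_k+\sqrt{\alpha_k/r}\,g_k}_2^2$. Here the $g_k$ are independent standard Gaussians in $\R^r$, $\sum\norm{b_k}_2^2=v$ and $\sum\alpha_k=a$. This gives the mean. It also gives
\[
\E e^{-tv'}\le\prod_k(1+2t\alpha_k/r)^{-r/2}\le(1+2ta/r)^{-r/2},
\]
and integrating over $t>0$ shows $\E[1/v']\le r/((r-2)a)\le2/a$. Jensen's inequality now gives $\E\log v'\ge\log(a/2)$. Finally, $y\mapsto\log(c+\norm{y}_2^2)$ is subharmonic on $\R^r$ for $c>0$. Averaging over one $g_k$ at a time gives $\E\log(p+v')\ge\log(p+v)$.
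\end{proof}

\section{Differential privacy in local norms}\label{sec:privacy}

We define the mechanism in Section~\ref{ssec:mech} and reduce its privacy to a bound on leverage scores. Sections~\ref{ssec:move}--\ref{ssec:lev} prove that bound.

\subsection{The mechanism}\label{ssec:mech}

Index the $nm$ seminorms in $\data$ by $j$, with centers $c_j$. Let $J_i$ be the set of indices belonging to sample $i$, and let $i(j)$ be the sample that owns $j$. By John's theorem, there is $A_j\succeq0$, chosen as a function of the $j$th seminorm alone, such that this seminorm lies between $\norm{\cdot}_{A_j}$ and $\sqrt d\norm{\cdot}_{A_j}$. For $W=(x,V)\in\R^{d\times(r+1)}$, with $x\in\R^d$, define
\[
p_j=1+\norm{x-c_j}_{A_j}^2,\qquad v_j=\tr V^\top A_jV,\qquad q_j=p_j+v_j.
\]
Writing $f_i=f(\cdot;s_i)$, condition \eqref{eq:local} implies
\begin{equation}\label{eq:lip}
|f_i(x)-f_i(y)|\le G\sqrt d\,\max_{j\in J_i}\norm{x-y}_{A_j}/\sqrt{p_j(x)}.
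\end{equation}
Each sample divides one unit of weight among its seminorms, favoring those in which $V$ is large. Precisely, for $j\in J_i$, let
\[
S_i=\sum_{j\in J_i}\frac{q_j}{q_j+mp_j},\qquad w_j=\frac1{(q_j+mp_j)S_i},\qquad \pi_j=w_jq_j.
\]
Then $\sum_{j\in J_i}\pi_j=1$ and $\pi_j\ge1/(2m^2)$. When $m=1$, we simply have $w_j=1/q_j$. Define
\[
B_i=\sum_{j\in J_i}w_jA_j,\qquad H=\mu I+\sum_iB_i,\qquad Q_i=\frac1m\sum_{j\in J_i}\frac{q_j}{p_j}\ge1,\qquad R_i=\frac{1-f_i(x)}{Q_i}\in[0,1].
\]
The mechanism draws $W$ from the density $\nu_\data=\rho_\data/Z_\data$ and outputs $x$, where $Z_\data=\int\rho_\data$ and
\begin{equation}\label{eq:mech}
\rho_\data(W)=\det(H)^{(r+1)/2}\exp\Big(\beta\sum_iR_i-\tfrac12\norm{W}_F^2\Big).
\end{equation}

We use the following parameters, some of which appear only in the analysis:
\begin{gather*}
\lam=\log(16ndmG),\qquad \eta=\frac1{2\lceil4\lam\rceil},\qquad \xi=c_1\eta^2,\qquad K=\Big\lceil\frac{C_2\lam}{\xi^2}\Big\rceil,\qquad \beta=c_3\eps\eta^2,\qquad \tau=e^{-2\lam},\\
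r=\Big\lceil C_4\Big(\frac{K}{\eta^2}(\lam+\log\log\Lambda)+\log\frac1\delta\Big)\Big\rceil,\qquad \theta_0=\frac{\eps}{32r},\qquad \mu=\frac1{\theta_0}.
\end{gather*}
Here $c_1,c_3$ are small and $C_2,C_4$ are large absolute constants. The constants hidden by $O(\cdot)$ in this section do not depend on them. We assume $n\theta_0\ge1$, since otherwise our risk bounds are trivial. In particular, $r\le n$ and $\mu\le n$.

Call $W$ \emph{balanced} if $\tr H^{-1}A_j\le4\theta_0q_j$ for every $j$.

\begin{proposition}[Leverage bound]\label{prop:lev}
For every dataset $\data$ of size $n$, a sample from $\nu_\data$ is balanced with probability at least $1-\delta/7$.
\end{proposition}

\begin{corollary}\label{cor:dp}
Sampling from $\nu_\data$ is $(\eps,\delta)$-differentially private.
\end{corollary}
\begin{proof}
Let $\data,\data'$ differ in sample $i$. Let $\rho_-$ be \eqref{eq:mech} with $B_i$ and $R_i$ omitted, and let $Z_-=\int\rho_-$. Then $\rho_-\le\min(\rho_\data,\rho_{\data'})$. At a point balanced for $\data$ we have $\tr H^{-1}B_i\le4\theta_0$, so Fact~\ref{fact:det} gives
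\[
\rho_\data\le(1-4\theta_0)^{-(r+1)/2}e^\beta\rho_-\le e^{\eps/2}\rho_-.
\]
The same holds for $\data'$, so $(1-\delta/7)Z_{\data'}\le e^{\eps/2}Z_-\le e^{\eps/2}Z_\data$. For every event $S$,
\[
\nu_\data(S)\le\frac\delta7+\frac{e^{\eps/2}}{Z_\data}\int_S\rho_{\data'}\le\frac\delta7+\frac{e^\eps\nu_{\data'}(S)}{1-\delta/7}\le e^\eps\nu_{\data'}(S)+\delta.\qedhere
\]
\end{proof}

\subsection{A local move}\label{ssec:move}

Fix an unbalanced point $W=(x,V)$. We hold $p=p(x)$ fixed and regard $w$, $B_i$, $H$ and $Q_i$ as functions of $q$. The function $h_j=-\log w_j=\log(q_j+mp_j)+\log S_{i(j)}$ is concave and nondecreasing in $q$, and
\begin{equation}\label{eq:grad}
0\le\frac{\partial h_j}{\partial q_{j'}}\le\frac{\mathbf 1[j'=j]}{q_j}+\mathbf 1[j'\in J_{i(j)}]\,w_{j'}.
\end{equation}
Let $\mathcal T=\{2\theta_0(1-\eta)^t:t=0,\dots,\lceil4\lam\rceil\}\subset[\theta_0,2\theta_0]$.

The next lemma finds a covariance $\Delta$ for the noise that we will add to $V$. Part (2) bounds the size of the move, and part (3) will be its gain.

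\begin{lemma}\label{lem:move}
There are $\theta\in\mathcal T$, $\sigma\ge1/(2\eta^2)$, and vectors $q'\ge q$ and $\gamma\ge0$ such that, with
\[
\Omega'=\theta H(q'),\quad \Gamma=\sum_j\gamma_jA_j,\quad \Omega=\Omega'+\Gamma,\quad \Delta=\Omega'^{-1}-\Omega^{-1},\quad k=\tr\Omega'\Delta,\quad g=\sum_j\gamma_jq_j,
\]
the following hold.
\begin{enumerate}
\item For every $j$, we have $q'_j=q_j+\tr A_j\Delta$, $\ \tr\Omega^{-1}A_j\le q_j$ and $\tr\Omega'^{-1}A_j\le q'_j$.
\item $k\le\sigma$ and $g\le\sigma$.
\item $\displaystyle\log\frac{\det\Omega}{\det\Omega'}+k-g+\log\frac{\det H(q')}{\det H(q)}\ge\frac{\eta^2\sigma}3$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $y\ge0$ let $H_y=H(q)+\sum_jy_jA_j$, and define
\[
\phi(\theta)=\max_{y\ge0}\Big\{\log\det H_y-\log\det H(q)-\theta\sum_jy_jq_j\Big\}.
\]
Since $A_j/q_j\preceq2m^2H(q)$, the maximum is attained, and $\phi(\theta)\le d\log(2m^2d/\theta)\le2d\lam$ on $\mathcal T$. Take an index $j$ that violates balance, and set only $y_j=1/(2\theta q_j)$. By Fact~\ref{fact:det}, $\phi(\theta)\ge\log2-\frac12>\frac16$ on $\mathcal T$. As $2^{4\lam}/6>2d\lam$, some $\theta\in\mathcal T$ satisfies
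\begin{equation}\label{eq:pigeon}
\phi((1-\eta)\theta)\le2\phi(\theta).
\end{equation}
Fix this $\theta$ and a maximizer $y$. Set $\sigma=3\phi(\theta)/\eta^2$, $\Omega=\theta H_y$ and $b=\theta\sum_jy_jq_j$. First-order optimality gives $\tr\Omega^{-1}A_j\le q_j$ for all $j$.

Consider the map that sends $\bar q\ge q$ to the vector with entries
\[
q_j+\tr A_j\big((\theta H(\bar q))^{-1}-\Omega^{-1}\big).
\]
It is continuous and monotone, because each $w_j$ is nonincreasing. Its values are at least $q$, because $\theta H(q)\preceq\Omega$. They are bounded, because $H\succeq\mu I$. Its iterates from $q$ therefore increase to a fixed point $q'$.

Let $w'=w(q')$ and $\gamma_j=\theta(y_j+w_j-w'_j)\ge0$. Then $\Omega=\Omega'+\Gamma$. Also $\tr\Omega'^{-1}A_j=q'_j-q_j+\tr\Omega^{-1}A_j\le q'_j$, which completes (1). Since $\sum_jw_jq_j=n=\sum_jw'_jq'_j$,
\begin{equation}\label{eq:g}
g-b=\theta\sum_jw'_j(q'_j-q_j)=\tr(\Omega'-\theta\mu I)\Delta\le k.
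\end{equation}
The two logarithms in (3) sum to $\log\det H_y-\log\det H(q)=\phi(\theta)+b$. Together with \eqref{eq:g}, this proves (3).

For (2), use $y+t\gamma/\theta$ with $t=\eta/2$ in the definition of $\phi((1-\eta)\theta)$. We have $0\preceq\Gamma\preceq\Omega$ and $\tr\Omega^{-1}\Gamma=k$, so $\log\det(I+t\Omega^{-1}\Gamma)\ge k\log(1+t)$. Hence
\[
\phi((1-\eta)\theta)\ge\phi(\theta)+b+k\log(1+t)-(1-\eta)(b+tg)\ge\phi(\theta)+\frac\eta2b+\frac{3\eta^2}8k.
\]
By \eqref{eq:pigeon}, $b+k\le8\phi(\theta)/(3\eta^2)\le\sigma$. Now (2) follows from \eqref{eq:g}.
\end{proof}

\subsection{Describing the move}\label{ssec:desc}

We approximate $\Gamma$ by a short list, and $\Omega'$ by a random sketch whose distribution can be predicted from the endpoint of the move.

A \emph{list} $\sL$ is a finite sequence of pairs $(j,\bar q)$ with $\bar q\in\{1,2,4,\dots\}$. For a given $\theta\in\mathcal T$, a \emph{sketch} $\sU$ is a sequence of $T=\lceil Kn\theta\rceil$ pairs $(j_t,u_t)$ with $u_t>0$. Note that $T\le2Kn\theta\le n$. The triple $(\theta,\sL,\sU)$ determines
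\[
\tG=\sum_{(j,\bar q)\in\sL}\frac{A_j}{K\bar q},\qquad \tOm'=\theta\mu I+\frac{\theta n}T\sum_tu_tA_{j_t},\qquad \tOm=\tOm'+\tG,\qquad \tD=\tOm'^{-1}-\tOm^{-1}\succeq0.
\]
Every pair of vectors $(p,q)$ defines a probability density on sketches,
\[
\kappa(\sU\mid p,q)=\prod_{t=1}^T\frac{\pi_{j_t}}n\,q_{j_t}e^{-q_{j_t}u_t}.
\]

\begin{lemma}\label{lem:desc}
In the setting of Lemma~\ref{lem:move}, fix a matrix $0\preceq P\preceq2\Omega'$. There is a list $\sL$ of length at most $3K\sigma$, whose pairs satisfy $q_j\le\bar q<2q_j$, such that
\[
\tilde g:=\sum_{(j,\bar q)\in\sL}\frac{q_j}{K\bar q}\le g+\xi\sigma,
\]
and such that the following hold with probability at least $\frac12$ over $\sU\sim\kappa(\cdot\mid p,q')$.
\begin{enumerate}
\item $\log(\det\tOm/\det\tOm')\ge\log(\det\Omega/\det\Omega')-O(\xi\sigma)$.
\item Both $\tr\Omega'\tD$ and $\tr\tOm'\tD$ equal $k\pm O(\xi\sigma)$, and $|\tr P(\tD-\Delta)|=O(\xi\sigma)$.
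\item $q_j+\tr A_j\tD\ge q'_j/2$ for all $j$.
\item $\sum_t\big(A_{j_t}/q'_{j_t}+B_{i(j_t)}(q')\big)\preceq8K\Omega'$ and $\sum_t(1-q_{j_t}/q'_{j_t})\le20K\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The list.} Let $\bar q_j$ be the power of two in $[q_j,2q_j)$. Make $T_1=\lceil2K\sigma\rceil$ independent draws. Each draw appends $(j,\bar q_j)$ with probability $K\gamma_j\bar q_j/T_1$, and appends nothing with the remaining probability. These probabilities sum to at most $1$ because $g\le\sigma$. Then $\E\tG=\Gamma$ and $\E\tilde g=g$.

Let $X=\Omega^{-1/2}(\tG-\Gamma)\Omega^{-1/2}$. One draw contributes at most $1/K$ to $\tilde g$, and by Lemma~\ref{lem:move}(1) it contributes at most $1/K$ to $\tr\Omega^{-1}\tG$. So each of $\E\norm X_F^2$, $\operatorname{Var}\tilde g$ and $\E(\tr CX)^2$ is at most $12\sigma/K$, for any fixed $C$ with $\norm C\le2$. Recall that $\sigma\ge1$. By Lemma~\ref{lem:conc} and Markov's inequality, some outcome satisfies
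\[
\norm X\le\xi,\qquad \norm X_F^2\le\xi\sigma,\qquad \tilde g\le g+\xi\sigma,\qquad |\tr CX|\le\xi\sigma
\]
for all three of $C=I$, $C=\Omega^{-1/2}\Omega'\Omega^{-1/2}$ and $C=\Omega^{-1/2}P\Omega^{-1/2}$. Fix this outcome.

Put $\Delta_1=\Omega'^{-1}-(\Omega'+\tG)^{-1}$. We have $\log\det(I+X)\ge\tr X-\norm X_F^2$ and
\[
\Delta_1-\Delta=\Omega^{-1/2}\big(X-X^2(I+X)^{-1}\big)\Omega^{-1/2}.
\]
It follows that
\begin{equation}\label{eq:step1}
\begin{gathered}
\log\det(\Omega'+\tG)\ge\log\det\Omega-2\xi\sigma,\qquad \Delta_1\succeq\Delta-2\xi\Omega'^{-1},\\
|\tr\Omega'(\Delta_1-\Delta)|\le5\xi\sigma,\qquad|\tr P(\Delta_1-\Delta)|\le5\xi\sigma.
\end{gathered}
\end{equation}

\emph{The sketch.} Under $\kappa(\cdot\mid p,q')$ we have $\E\tOm'=\Omega'$, and $q'_{j_t}u_t$ is a standard exponential variable independent of $j_t$. By Lemma~\ref{lem:move}(1), $A_j/q'_j\preceq\Omega'$ and $B_i(q')\preceq\Omega'$. The mean of the first sum in (4) is at most $4K\Omega'$. So Lemma~\ref{lem:conc} gives both $(1-\xi)\Omega'\preceq\tOm'\preceq(1+\xi)\Omega'$ and the first bound in (4), with probability at least $0.8$. The second sum in (4) has mean $\frac Tn\sum_jw'_j(q'_j-q_j)$, which is at most $2K\sigma$ by \eqref{eq:g}. Its bound therefore holds with probability at least $0.9$.

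Assume these events, and change coordinates so that $\Omega'=I$. Write $\tOm'=I+Y$ with $\norm Y\le\xi$, and let $S=(I+\tG)^{-1}=I-\Delta_1$. From $\tOm=(I+YS)S^{-1}$ we obtain
\[
\tD=(I+Y)^{-1}\Delta_1(I+YS)^{-1},\qquad
\frac{\det\tOm}{\det\tOm'}=\det(I+\tG)\,\det\big(I-(I+Y)^{-1}Y\Delta_1\big).
\]
Here $0\preceq\Delta_1\preceq I$, and $\tr\Delta_1\le2\sigma$ by \eqref{eq:step1}. The first identity gives $\norm{\tD-\Delta_1}\le3\xi$ and $\norm{\tD-\Delta_1}_1\le6\xi\sigma$. The matrix $(I+Y)^{-1}Y\Delta_1$ is a symmetric matrix times a positive semidefinite one, so its eigenvalues are real. Their absolute values are at most $2\xi$ and sum to at most $4\xi\sigma$. Combining these bounds with \eqref{eq:step1} proves (1) and (2). It also shows that $\tD\succeq\Delta-5\xi\Omega'^{-1}$, and then Lemma~\ref{lem:move}(1) gives (3).
\end{proof}

\subsection{The leverage bound}\label{ssec:lev}

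A triple $(\theta,\sL,\sU)$ defines a random move $W\mapsto W'=(x',V')$. We add $\Nor(0,\tau^2\tD)$ noise to $x$ and $\Nor(0,\tD/r)$ noise to each column of $V$, all independently.

The triple also defines two reference densities. Let $\bar x$ be the minimum-norm minimizer of $y\mapsto\sum_{(j,\bar q)\in\sL}\norm{y-c_j}_{A_j}^2/\bar q$. Let $\varphi$ be the density under which $x\sim\Nor(\bar x,\tOm^{-1})$ and the columns of $V$ are $\Nor(0,\tOm^{-1}/r)$, independently. Let $\varphi'$ be the image of $\varphi$ under the move. Its covariances are $\tOm^{-1}+\tau^2\tD$ and $\tOm'^{-1}/r$. We write $\kappa(\cdot\mid W')$ for the sketch density given by the vectors $p,q$ of $W'$.

\begin{lemma}\label{lem:gain}
Let $W$ be unbalanced, with $\theta,\sigma,q'$ as in Lemma~\ref{lem:move}. There is a choice of $P$ in Lemma~\ref{lem:desc} such that, for the resulting list and every sketch satisfying its conditions (1)--(4),
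\[
\E_{W'}\log\Big(\frac{\varphi(W)}{\varphi'(W')}\cdot\frac{\rho_\data(W')}{\rho_\data(W)}\cdot\frac{\kappa(\sU\mid W')}{\kappa(\sU\mid p,q')}\Big)
\ge\frac{r+1}2\Big(\frac{\eta^2}3-O(\xi)\Big)\sigma-O\Big(K+\frac\beta\theta\Big)\sigma.
\]
\end{lemma}
\begin{proof}
Let $a_j=\tr A_j\tD$. Let $\tilde q$ be the vector $q$ of the intermediate point $(x,V')$, so that $\E\tilde q=\hat q:=q+a$. Steps 2--4 compare $W$ with $(x,V')$, and Step 5 accounts for the change of $x$. By Lemma~\ref{lem:desc}(2), both $\tr\Omega'\tD$ and $\tr\tOm'\tD$ are at most $2\sigma$.

\emph{Step 1: the reference densities.} Let $\ell=\log(\det\tOm/\det\tOm')$. The columns of $V$ contribute exactly
\[
\tfrac r2\big(\ell-\tr V^\top\tG V+\tr\tOm'\tD\big)
\]
to $\E\log(\varphi(W)/\varphi'(W'))$. Since $\tOm^{-1}+\tau^2\tD\preceq\tOm'^{-1}$, the column $x$ contributes at least
\[
\tfrac12\big(\log\det(I+\tau^2\tOm\tD)-\norm{x-\bar x}_{\tG}^2\big).
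\]
If $\alpha\ge0$ ranges over the eigenvalues of $\tOm\tD$, then $\ell=\sum\log(1+\alpha)$ and $\tr\tOm'\tD=\sum\alpha/(1+\alpha)$. Moreover,
\[
\log\frac{1+\alpha}{1+\tau^2\alpha}\le\min\big(\log(1+\alpha),4\lam\big)\le(1+4\lam)\frac\alpha{1+\alpha}.
\]
The choice of $\bar x$ gives $\norm{x-\bar x}_{\tG}^2+\tr V^\top\tG V\le\tilde g$. By Lemma~\ref{lem:desc},
\begin{equation}\label{eq:s1}
\E\log\frac{\varphi(W)}{\varphi'(W')}\ge\frac{r+1}2\Big(\log\frac{\det\Omega}{\det\Omega'}+k-g-O(\xi\sigma)\Big)-O(\lam\sigma).
\end{equation}

\emph{Step 2: the determinant.} Let $\ell_j=w'_j\tr H(q')^{-1}A_j$. By Lemma~\ref{lem:move}(1), $0\le\ell_j\le\theta w'_jq'_j$. Fact~\ref{fact:det} and the concavity of $h_j$ give
\[
\log\frac{\det H(\tilde q)}{\det H(q')}\ge-\sum_j\ell_j\big(h_j(\tilde q)-h_j(q')\big)\ge-\sum_j\ell_j\langle\nabla h_j(q'),\tilde q-q'\rangle.
\]
Choose $P=\sum_{j,j'}\ell_j\,\partial_{j'}h_j(q')\,A_{j'}$. It does not depend on the list or the sketch, and \eqref{eq:grad} shows that $0\preceq P\preceq2\Omega'$. Taking expectations,
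\begin{equation}\label{eq:s2}
\E\log\det H(\tilde q)\ge\log\det H(q')-\tr P(\tD-\Delta)\ge\log\det H(q')-O(\xi\sigma).
\end{equation}

\emph{Step 3: the rewards $R_i$.} Fix $i$, and let sums range over $j\in J_i$. Put $z_j=q_j/(mp_j)$, $\alpha_j=a_j/(mp_j)$, $Q=\sum z_j\ge1$ and $\alpha=\sum\alpha_j$. Let
\[
u=\sum\frac{\alpha_j}{1+z_j+\alpha_j}\ \ge\ u_0:=\frac\alpha{2(Q+\alpha)}.
\]
Since $S_i(\hat q)\le Q+u$,
\[
\sum w_j(\hat q)a_j=\frac u{S_i(\hat q)}\ge\frac{u_0}{Q+u_0}\ge\frac14\Big(\frac1Q-\frac1{Q+\alpha}\Big).
\]
By Jensen's inequality, the expected decrease of $R_i$ is at most $1/Q-1/(Q+\alpha)$. Also $w_j(\hat q)\le4w'_j$, because $\hat q\ge q'/2$. So the expected decrease of $\beta\sum_iR_i$ is at most $16(\beta/\theta)\tr\Omega'\tD=O(\beta\sigma/\theta)$.

\emph{Step 4: the sketch.} We have
\[
\log\frac{\kappa(\sU\mid p,q')}{\kappa(\sU\mid p,\tilde q)}=\sum_t\Big[h_{j_t}(\tilde q)-h_{j_t}(q')+2\log\frac{q'_{j_t}}{\tilde q_{j_t}}+u_t(\tilde q_{j_t}-q'_{j_t})\Big].
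\]
Since $\hat q-q'\le a$, concavity and \eqref{eq:grad} give
\[
\E h_j(\tilde q)-h_j(q')\le\tr\big(A_j/q'_j+B_{i(j)}(q')\big)\tD.
\]
Next, $\max(q_j,a_j/2)\ge\hat q_j/3\ge q'_j/6$. So Lemma~\ref{lem:gauss} gives
\[
\E\log(q'_j/\tilde q_j)\le\log\min(q'_j/q_j,6)\le6(1-q_j/q'_j),
\]
and this also holds when $a_j=0$. Finally, $\sum_tu_ta_{j_t}\le2K\tr\tOm'\tD$. By Lemma~\ref{lem:desc}(4), the log-ratio has expectation at most $O(K\sigma)$.

\emph{Step 5: moving $x$.} Let $v'_j=\tr V'^\top A_jV'$ and $\zeta=\sum_{j:a_j>0}\norm{x'-x}_{A_j}/\sqrt{v'_j}$. Indices with $a_j=0$ have $\norm{x'-x}_{A_j}=0$ almost surely. By independence and Lemma~\ref{lem:gauss}, $\E\zeta\le2nm\tau$.

The function $\sqrt{p_j}$ is $1$-Lipschitz in $\norm{\cdot}_{A_j}$, and $t\mapsto\log(t^2+v)$ is $v^{-1/2}$-Lipschitz. So passing from $(x,V')$ to $(x',V')$ changes each $\log q_j$ and $\log w_j$ by $O(m\zeta)$, and changes $\log\det H$ by $O(dm\zeta)$. For $j\in J_i$ we have $1/Q_i\le mp_j/(p_j+v'_j)$. This implies
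\[
\frac1{Q_i\sqrt{p_j}}\le\frac m{\sqrt{v'_j}},\qquad \frac{\partial(1/Q_i)}{\partial\sqrt{p_j}}=\frac{2v'_j}{mp_j^{3/2}Q_i^2}\le\frac m{\sqrt{v'_j}}.
\]
By \eqref{eq:lip}, each $R_i$ therefore changes by $O(mG\sqrt d\,\zeta)$. As $r,T\le n$, the expected total effect of these changes on $\log\rho_\data$ and $\log\kappa$ is $O(ndmG)\cdot2nm\tau=O(1)$.

Two terms remain. Moving $x$ raises the expectation of $\sum_tu_tq_{j_t}$ by $\tau^2\sum_tu_ta_{j_t}=O(K\sigma)$. Also $\E\norm{W'}_F^2-\norm W_F^2\le2\tr\tD=O(\sigma)$, because $\Omega'\succeq\theta\mu I\succeq I$.

Add \eqref{eq:s1}, $\frac{r+1}2$ times \eqref{eq:s2}, and the bounds of Steps 3--5. The claim follows from Lemma~\ref{lem:move}(3) and $\lam\le K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lev}]
We first restrict to a bounded region. Since $\mu I\preceq H\preceq(\mu+n\Lambda^2)I$, the density $\nu_\data$ is at most $e^n(1+n\Lambda^2)^{d(r+1)/2}$ times the standard Gaussian density. Recall that $\log(1/\delta)\le r\le n$. So with probability at least $1-\delta/14$, we have $\norm W_F\le\mathrm{poly}(n,d,\Lambda)$, and hence $\max_jq_j\le q_{\max}=\mathrm{poly}(n,d,\Lambda)$. Let $\mathcal B$ be the set of unbalanced points with $\max_jq_j\le q_{\max}$.

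Let $N$ be the number of pairs $(j,\bar q)$ with $\bar q\le2q_{\max}$, so that $\log(2N)=O(\lam+\log\log\Lambda)$. Then $\Pi(\sL)=\frac12(2N)^{-|\sL|}$ is a probability distribution on lists of such pairs. Define
\[
\mathcal I(W)=\sum_{\theta\in\mathcal T}\sum_\sL\Pi(\sL)\int\varphi(W)\,\E_{W'}\Big[\frac{\rho_\data(W')\,\kappa(\sU\mid W')}{\varphi'(W')}\Big]\,d\sU,
\]
where $\varphi$, $\varphi'$ and the move are those of $(\theta,\sL,\sU)$. For a fixed triple, the move maps $\varphi$ to $\varphi'$. The integral over $W$ of the integrand is thus $\int\rho_\data(W')\kappa(\sU\mid W')\,dW'$. Integrating over $\sU$ and summing gives $\int\mathcal I=|\mathcal T|Z_\data$.

Now let $W\in\mathcal B$. In $\mathcal I(W)$, keep only the threshold, the list and the sketches of Lemma~\ref{lem:gain}. These sketches have probability at least $\frac12$ under $\kappa(\cdot\mid p,q')$, and $|\sL|\le3K\sigma$. By Jensen's inequality,
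\[
\log\frac{2\mathcal I(W)}{\rho_\data(W)}\ge\frac{r+1}2\Big(\frac{\eta^2}3-O(\xi)\Big)\sigma-O\Big(K(\lam+\log\log\Lambda)+\frac\beta{\theta_0}\Big)\sigma.
\]
We have $\xi=c_1\eta^2$, $\beta/\theta_0=32c_3r\eta^2$ and $K(\lam+\log\log\Lambda)\le r\eta^2/C_4$. For suitable constants, the right side is at least $r\eta^2\sigma/12\ge r/24$. Integrating over $\mathcal B$ gives $\nu_\data(\mathcal B)\le2|\mathcal T|e^{-r/24}\le\delta/14$.
\end{proof}

\section{Private ERM and SCO in local norms}

We now bound the risk of the mechanism and give applications. Throughout this section, let
\[
\mathcal K=\lam^{11}+\lam^{10}\log\log\Lambda+\lam^3\log\frac1\delta,\qquad \lam=\log(16ndmG).
\]

\subsection{Private ERM under Assumption~\ref{ass}}

\begin{theorem}[Private ERM]\label{thm:erm}
Under Assumption~\ref{ass}, there is an $(\eps,\delta)$-differentially private algorithm whose output $x\in\R^d$ satisfies
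\[
\E F_\data(x)-\min_{\norm y_2\le1}F_\data(y)\le O\Big(\frac{\mathcal Kd}{n\eps}\Big).
\]
\end{theorem}
\begin{proof}
If $n\theta_0<1$, output $0$; the bound is then trivial. Otherwise use \eqref{eq:mech}, which is private by Corollary~\ref{cor:dp}. Let $Z_0$ be the integral of \eqref{eq:mech} with $\beta$ replaced by $0$. Then $Z_0/Z_\data=\E\exp(-\beta\sum_iR_i)$. Since $f_i(x)\le1-R_i$, Jensen's inequality gives
\begin{equation}\label{eq:util}
\beta n\big(1-\E F_\data(x)\big)\ge\log Z_\data-\log Z_0.
\end{equation}

\emph{An upper bound on $Z_0$.} Write each $A_j$ as a sum of $d$ matrices $aa^\top$ with $\norm a_2\le\Lambda$. For each such $a$ we have $q_j\ge1+\norm{W^\top a-b_a}_2^2$, where $b_a=(a^\top c_j,0,\dots,0)$. Give $a$ the weight $\omega_a=(1+\norm{W^\top a-b_a}_2^2)^{-1}$, and add the $d$ coordinate vectors with weight $\mu$. Then $H\preceq\sum_a\omega_aaa^\top$. These vectors contain at most $(2nmd)^d$ bases $B$. By the Cauchy--Binet formula,
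\[
\det(H)^{(r+1)/2}\le e^{O(dr\lam)}\sum_B|\det B|^{r+1}\prod_{a\in B}\omega_a^{(r+1)/2}.
\]
In the term for $B$, change variables to $(W^\top a)_{a\in B}$. The Jacobian cancels $|\det B|^{r+1}$. Since $\norm W_F^2\ge\frac1d\sum_{a\in B}\norm{W^\top a}_2^2/\norm a_2^2$, the integral is bounded by a product of $d$ factors. A coordinate vector contributes $(2\pi d\mu)^{(r+1)/2}$. Any other vector contributes at most
\[
\int_{\R^{r+1}}\frac{e^{-\norm y_2^2/(2d\Lambda^2)}}{(1+\norm{y-b_a}_2^2)^{(r+1)/2}}\,dy\le O(\log\Lambda)+(2\pi d)^{(r+1)/2}.
\]
To see this, split the integral at $\norm{y-b_a}_2=\Lambda$, and use that unit spheres of all dimensions have area $O(1)$. Hence $\log Z_0\le O(dr\lam+d\log\log\Lambda)=O(dr\lam)$.

\emph{A lower bound on $Z_\data$.} Fix $x^\star$ in the unit ball. Let $p^\star=p(x^\star)$ and $H^\star=\mu I+\sum_jA_j/p^\star_j$. Consider the points $W=(x^\star,0)+U$ with $\tr U^\top H^\star U\le\tau^2$. They form an ellipsoid of volume at least $e^{-O(dr\lam)}\det(H^\star)^{-(r+1)/2}$. On this ellipsoid,
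\[
\norm W_F\le2,\qquad (1-\tau)^2p^\star_j\le p_j\le q_j\le(1+\tau)^2p^\star_j,\qquad H\succeq H^\star/(8m^2).
\]
By \eqref{eq:lip}, we also have $R_i\ge1-f_i(x^\star)-(G\sqrt d+4)\tau$. Hence $\log Z_\data\ge\beta n(1-F_\data(x^\star))-O(dr\lam)$.

Substituting both bounds in \eqref{eq:util} gives $\E F_\data(x)-F_\data(x^\star)\le O(dr\lam/(\beta n))=O(\mathcal Kd/(n\eps))$.
\end{proof}

A standard group privacy argument shows that only the logarithmic factors can be improved.

\begin{proposition}\label{prop:easy}
Let $n\ge d/\eps$ and $\delta\le\eps/6$. Every $(\eps,\delta)$-differentially private algorithm has expected excess empirical risk $\Omega(d/(n\eps))$ on some dataset satisfying Assumption~\ref{ass} with $m=1$, $G=5$ and $\Lambda=3\sqrt d$.
\end{proposition}
\begin{proof}
Draw $z\in\{\pm1\}^d$ uniformly. For each coordinate $l$, include $\lfloor1/\eps\rfloor$ copies of the loss $\min(1,|\sqrt d\,x_l-z_l|)$, and pad the dataset with zero losses. These losses satisfy the assumption (see Section~\ref{ssec:apps}), and they all vanish at $z/\sqrt d$. Flipping $z_l$ changes $\lfloor1/\eps\rfloor$ samples, so group privacy gives $\Pr[z_lx_l\le0]\ge(1-e\delta/\eps)/(1+e)\ge\frac18$. On that event, each of these copies has loss $1$.
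\end{proof}

\subsection{Private SCO under Assumption~\ref{ass}}

\begin{theorem}[Private SCO]\label{thm:sco}
Under Assumption~\ref{ass}, there is an $(\eps,\delta)$-differentially private algorithm whose output on $\data\sim\mathcal P^n$ satisfies
\[
\E\Fpop(x)-\min_{\norm y_2\le1}\Fpop(y)\le O\Big(\sqrt{\frac{\mathcal Kd}n}+\frac{\mathcal Kd}{n\eps}\Big).
\]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:erm} with $\eps'=\min(\eps,\sqrt{\mathcal Kd/n})$ and $\delta'=\min(\delta,1/n)$. Replacing $\delta$ by $\delta'$ changes $\mathcal K$ by at most a constant factor. Exchange one sample with an independent copy. Since the losses lie in $[0,1]$, privacy gives $\E\Fpop(x)\le e^{\eps'}\E F_\data(x)+\delta'\le\E F_\data(x)+2\eps'+\delta'$. Finally, $\E\min F_\data\le\min\Fpop$.
\end{proof}

\subsection{Applications}\label{ssec:apps}

\paragraph{Clipped losses.} Suppose $f:\R^d\to[0,1]$ is $1$-Lipschitz in a seminorm $\norm{\cdot}_s$ and is locally constant where $\norm{x-c}_s>2$. Then $f$ satisfies \eqref{eq:local} with $m=1$ and $G=5$. This is immediate when $\norm{x-c}_s\le4$. Otherwise, $f(y)\ne f(x)$ forces $\norm{x-y}_s\ge\norm{x-c}_s-2\ge(1+\norm{x-c}_s)/5$. A maximum or minimum of $m$ such functions satisfies \eqref{eq:local} with the same $G$. Theorems~\ref{thm:erm} and~\ref{thm:sco} therefore apply to the following losses.
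\begin{itemize}
\item Regression losses $\min(1,N_s(M_sx-b_s))$, where each sample has its own matrix $M_s$, with any number of rows, and its own norm $N_s$. Take the seminorm $N_s(M_s\,\cdot)$, and let $c$ minimize $N_s(M_sx-b_s)$.
\item Convex piecewise linear losses with $m$ pieces, clipped to $[0,1]$, such as the multiclass hinge loss.
\item Clipped $m$-median and mixed regression losses, with a different norm for each sample. Here $d$ is the total number of parameters.
\end{itemize}
In each case, the magnitude of the data and the radius of the comparator ball enter only through $\log\log\Lambda$.

\paragraph{Combinations of linear inequalities.} Since $\Lambda$ may be exponentially large at little cost, we can also handle discontinuous losses exactly. Let $\mathcal A_b$ be the set of nonconstant affine functions on $\R^d$ with integer coefficients of absolute value at most $2^b$, where $b\ge2$.

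\begin{corollary}\label{cor:signs}
Suppose each sample specifies $a_1,\dots,a_m\in\mathcal A_b$, and its loss is an arbitrary $[0,1]$-valued function of $(\operatorname{sign}a_l(x))_{l\in[m]}\in\{-1,0,1\}^m$. Then Theorems~\ref{thm:erm} and~\ref{thm:sco} hold with the minima taken over all of $\R^d$, with $G=O(1)$, and with $\log\log\Lambda=O(\log(db))$.
\end{corollary}
\begin{proof}
We use standard bounds on the bit size of solutions of linear systems \cite[Chapter 10]{Sch86}. There is $B=\mathrm{poly}(d,b)$ such that every sign pattern of $\mathcal A_b$ that occurs at all occurs at a point $x^\star$ with $\norm{x^\star}_2\le2^B$, at which every nonzero $|a(x^\star)|$ is at least $2^{-B}$. Let $\varrho=2^{-\mathrm{poly}(d,b)}\le2^{-B-2}$ be sufficiently small.

Choose $\chi:[0,\infty)\to[0,1]$ equal to $1$ at $0$ and on $[2^{-B},\infty)$, equal to $0$ on $[\varrho,2^{-B-1}]$, and such that $\chi(t)$ is $O(1)$-Lipschitz in $\log(\varrho+t)$. Let $\bar f(x)$ be the loss computed after treating every $a_l(x)\in[-\varrho,\varrho]$ as zero. Define the surrogate
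\[
\tilde f(x)=1-(1-\bar f(x))\min_l\chi(|a_l(x)|).
\]
Then $\tilde f(x^\star)=f(x^\star)$. To check \eqref{eq:local}, let $\zeta=\max_l|a_l(x)-a_l(y)|/(\varrho+|a_l(x)|)$, and assume $\zeta\le\frac12$, as we may. Along the segment $[x,y]$, each $\chi(|a_l|)$ varies by $O(\zeta)$. If $\bar f$ changes on the segment, then some $\chi(|a_l|)$ vanishes on it. In both cases $|\tilde f(x)-\tilde f(y)|=O(\zeta)$. Use the seminorms $|\langle\nabla a_l,\cdot\rangle|/\varrho$, centered at zeros of the $a_l$, and rescale $\R^d$ by $2^B$. Then Assumption~\ref{ass} holds for $\tilde f$ with $\Lambda=2^{\mathrm{poly}(d,b)}$.

Let $x$ be the private output for the surrogate losses. Form a system in $y$ from \emph{all} $a\in\mathcal A_b$, a set that is closed under negation. Require $a(y)\ge0$ whenever $a(x)\ge-\varrho$, and $a(y)\ge2^{-B-1}$ whenever $a(x)\ge2^{-B-1}$. The point $x$ violates each constraint by at most $\varrho$. If the system were infeasible, it would have a Farkas certificate on at most $d+1$ constraints, of bit size $\mathrm{poly}(d,b)$. Evaluating this certificate at $x$ gives a contradiction for small enough $\varrho$.

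Output any solution $y$. This step depends only on $x$, so it preserves privacy. If $\tilde f(x)<1$, then no $|a_l(x)|$ lies in $[\varrho,2^{-B-1}]$, and so $f(y)=\bar f(x)$. Hence $f(y)\le\tilde f(x)$ for every possible sample.
\end{proof}

For example, suppose each individual holds a polyhedron given by $m$ inequalities. We can privately find a point that lies in $\mathrm{OPT}-\tO(\eps^{-1}d\log(b/\delta))$ of the polyhedra in expectation, where $\mathrm{OPT}$ is the largest number with a common point. The corollary also gives proper agnostic learners for multiclass linear predictors and for any fixed Boolean function of halfspaces. Their sample complexity is nearly linear in the total number of parameters.

\section{Private quasi-convex optimization}

Let $\mathcal Q(d,\Lambda)$ be the set of functions on $\R^d$ that have convex sublevel sets, are $\Lambda$-Lipschitz in $\norm{\cdot}_2$, and have a minimizer in the unit ball. In this section the input of a mechanism is a function $F\in\mathcal Q(d,\Lambda)$. Two inputs are neighbors if $\sup_x|F(x)-F'(x)|\le1$. The error of an output $x$ is $F(x)-\min F$.

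We first recall the upper bound. On an ordered domain of size $X$, a quasi-convex function can be privately minimized to error $2^{O(\log^*X)}\eps^{-1}\log\frac1{\gamma\delta}$ with probability $1-\gamma$ \cite{BNS16,CLNSS23}. Following \cite{BMNS19}, apply this to one coordinate at a time, on a grid of spacing $1/(d\Lambda)$ in $[-1,1]$, after minimizing over the later coordinates. Partial minimization preserves quasi-convexity, sensitivity and the Lipschitz bound. By advanced composition, the total error is at most $2^{O(\log^*(d\Lambda))}\eps^{-1}d^{3/2}\,\mathrm{polylog}(d/\delta)$ with probability $0.9$. We now show that the exponent $3/2$ is optimal.

\begin{theorem}\label{thm:lower}
Let $d\ge3200$ and $\delta\le\eps/(1200d)$. There is $\Lambda$ with $\log\Lambda=O(d^3\log d+\log\frac1\eps)$ such that every $(\eps,\delta)$-differentially private mechanism $\mech$ on $\mathcal Q(d,\Lambda)$ has, on some input, error at least $\lfloor d/2\rfloor^{3/2}/(320\eps)$ with probability at least $0.9$.
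\end{theorem}
\begin{proof}
Set $\delta_0=1/(400d)$, $M=600d+1$, $B=d/\delta_0$, $R=dM^{B+1}/\delta_0$ and $k=\lfloor1/\eps\rfloor$.

\emph{The hard distribution.} Index the coordinates of $\R^{d+1}$ by $0,\dots,d$. Let $T=\operatorname{diag}(M^{-h_0},\dots,M^{-h_d})\,N$, where $h_0=0$ and $N$ is lower triangular with unit diagonal. Draw $h_1,\dots,h_d$ uniformly from $[0,B]$, and $N_{il}$ uniformly from $[-R^{i-l},R^{i-l}]$ for $i>l$, all independently. Define
\[
F_T(x)=\log_M\norm{T(1,x)}_\infty.
\]
Coordinate $0$ of $T(1,x)$ equals $1$, so $\min F_T=0$. The nonempty sublevel sets of $F_T$ are parallelepipeds.

Call a matrix $g$ \emph{elementary} if it is one of the following.
\begin{itemize}
\item A shear $I+ce_ie_{i-1}^\top$, with $i\in[d]$ and $|c|\le M-1$.
\item A diagonal matrix with $g_{00}=1$ and all diagonal entries in $[1/M,M]$.
\end{itemize}
Both $g$ and $g^{-1}$ have $\ell_\infty$ operator norm at most $M$, so $|F_{gT}-F_T|\le1$.

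The laws of $gT$ and $T$ are within total variation distance $\delta_0$. Indeed, a diagonal $g$ shifts each $h_i$ by at most $1$, which costs $d/B$. A shear adds $cM^{h_i-h_{i-1}}$ times row $i-1$ of $N$ to row $i$. This shifts $N_{il}$ by at most $M^{B+1}R^{i-1-l}$, which costs $dM^{B+1}/R$.

The functions $F_T$ and $F_{gT}$ are $R^{O(d)}$-Lipschitz. Their sublevel sets at level $1$ lie in a ball of radius $R^{O(d)}$. After one fixed rescaling of $\R^d$, which we leave implicit, all inputs used below belong to $\mathcal Q(d,\Lambda)$ with $\Lambda=kR^{O(d)}$.

\emph{The error vector is almost invariant.} The quasi-convex functions $\max(kF_T-t,\ kF_{gT}-(k-t))$, for $t=0,\dots,k$, form a path of neighbors from $kF_T$ to $kF_{gT}$. By group privacy, the outputs on its endpoints are $(1,\delta_0)$-indistinguishable. Let $Y=T(1,\mech(kF_T))$. For every elementary $g$ and every event $A$,
\begin{equation}\label{eq:inv}
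\Pr[gY\in A]\le e\Pr\big[gT(1,\mech(kF_{gT}))\in A\big]+\delta_0\le e\Pr[Y\in A]+4\delta_0.
\end{equation}

\emph{Its coordinates increase.} Fix $i\in[d]$ and let $A=\{y:|y_i|<|y_{i-1}|\}$. The shear with coefficient $c$ maps $A$ onto $\{y:y_{i-1}\ne0,\ |y_i/y_{i-1}-c|<1\}$. These images are disjoint for $c=2,4,\dots,600d$, so one of them, say $gA$, contains $Y$ with probability at most $1/(300d)$. By \eqref{eq:inv},
\[
\Pr[Y\in A]=\Pr[gY\in gA]\le\frac e{300d}+4\delta_0\le\frac{0.02}d.
\]
Thus the event $\mathcal E=\{1=|Y_0|\le|Y_1|\le\dots\le|Y_d|\}$ has probability at least $0.98$.

\emph{The increments are large.} Let $d'=\lfloor d/2\rfloor$. For $l\in[d']$, define $Z_l(y)=\log_M|y_{2l}/y_{2l-1}|$, and set $Z(y)=0$ if some coordinate of $y$ vanishes. For $z\in\{\pm1\}^{d'}$, let $g_z$ multiply each coordinate $2l$ by $M^{z_l}$. On $\mathcal E$ we have $Z(g_zY)=Z(Y)+z$.

Let $s=\sqrt{d'}/20\ge2$, let $\psi$ be the projection of $\R$ onto $[-s,s]$, and define
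\[
A_z=\Big\{y:\sum_lz_l\,\psi(Z_l(y))\ge d'/2\Big\}.
\]
Draw $z$ uniformly and independently of $Y$. Chebyshev's inequality gives $\Pr[Y\in A_z]\le4s^2/d'=0.01$.

Let $\mathcal E'=\mathcal E\cap\{\norm{Z(Y)}_1\le d's/8\}$, and fix $Y$ in this event. At least $3d'/4$ indices have $|Z_l(Y)|\le s/2\le s-1$. The terms $z_l\psi(Z_l(Y)+z_l)$ are independent and bounded by $s$. They have mean $1$ at these indices and nonnegative mean at the others. By Chebyshev's inequality, $g_zY\in A_z$ with probability at least $1-16s^2/d'=0.96$. Averaging \eqref{eq:inv} over $z$ gives
\[
0.96\Pr[\mathcal E']\le0.01e+4\delta_0,
\]
so $\Pr[\mathcal E']\le0.05$.

On $\mathcal E\setminus\mathcal E'$, which has probability at least $0.9$, the error is
\[
k\log_M\norm Y_\infty=k\sum_{i=1}^d\log_M\frac{|Y_i|}{|Y_{i-1}|}\ge k\norm{Z(Y)}_1\ge\frac{k\,d'^{3/2}}{160}.
\]
Since $k\ge1/(2\eps)$, some fixed $T$ gives the required input.
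\end{proof}

\begin{thebibliography}{CLMMPS15}
\small
\bibitem[AAS26]{AAS26} M.~Afzali, H.~Ashtiani, and A.~Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.
\bibitem[AFKT21]{AFKT21} H.~Asi, V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. In \emph{ICML}, 2021.
\bibitem[BFTT19]{BFTT19} R.~Bassily, V.~Feldman, K.~Talwar, and A.~Thakurta. Private stochastic convex optimization with optimal rates. In \emph{NeurIPS}, 2019.
\bibitem[BGN21]{BGN21} R.~Bassily, C.~Guzm\'an, and A.~Nandi. Non-Euclidean differentially private stochastic convex optimization. In \emph{COLT}, 2021.
\bibitem[BHH+24]{BHH24} G.~Brown, J.~Hayase, S.~Hopkins, W.~Kong, X.~Liu, S.~Oh, J.~C.~Perdomo, and A.~Smith. Insufficient statistics perturbation: stable estimators for private least squares. arXiv:2404.15409, 2024.
\bibitem[BHS23]{BHS23} G.~Brown, S.~Hopkins, and A.~Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. In \emph{COLT}, 2023.
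\bibitem[BMNS19]{BMNS19} A.~Beimel, S.~Moran, K.~Nissim, and U.~Stemmer. Private center points and learning of halfspaces. In \emph{COLT}, 2019.
\bibitem[BNS16]{BNS16} A.~Beimel, K.~Nissim, and U.~Stemmer. Private learning and sanitization: pure vs.\ approximate differential privacy. \emph{Theory of Computing}, 12, 2016.
\bibitem[BNSV15]{BNSV15} M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan. Differentially private release and learning of threshold functions. In \emph{FOCS}, 2015.
\bibitem[BST14]{BST14} R.~Bassily, A.~Smith, and A.~Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. In \emph{FOCS}, 2014.
\bibitem[BUV14]{BUV14} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.
\bibitem[CLM+15]{CLMMPS15} M.~B.~Cohen, Y.~T.~Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.
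\bibitem[CLN+23]{CLNSS23} E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os, and U.~Stemmer. Optimal differentially private learning of thresholds and quasi-concave optimization. In \emph{STOC}, 2023.
\bibitem[CZ26]{CZ26} D.~Chu and R.~Zhang. Row-private symmetric cone programming: scale-efficient algorithm and lower bound. arXiv:2611.40177, 2026.
\bibitem[E+26]{EN26} A.~Ene et al. An improved rescaled perceptron algorithm for differentially private linear programming. arXiv:2612.27201, 2026.
\bibitem[ENNV25]{ENNV25} A.~Ene, H.~L.~Nguyen, T.~D.~Nguyen, and A.~Vladu. Solving linear programs with differential privacy. In \emph{RANDOM}, 2025.
\bibitem[For02]{For02} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J.\ Comput.\ Syst.\ Sci.}, 65(4), 2002.
\bibitem[GLL22]{GLL22} S.~Gopi, Y.~T.~Lee, and D.~Liu. Private convex optimization via exponential mechanism. In \emph{COLT}, 2022.
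\bibitem[GLL+23]{GLLST23} S.~Gopi, Y.~T.~Lee, D.~Liu, R.~Shen, and K.~Tian. Private convex optimization in general norms. In \emph{SODA}, 2023.
\bibitem[KMM+25]{KMMST25} H.~Kaplan, Y.~Mansour, S.~Moran, U.~Stemmer, and N.~Tur. On differentially private linear algebra. In \emph{STOC}, 2025.
\bibitem[KMST20]{KMST20} H.~Kaplan, Y.~Mansour, U.~Stemmer, and E.~Tsfadia. Private learning of halfspaces: simplifying the construction and reducing the sample complexity. In \emph{NeurIPS}, 2020.
\bibitem[KT26]{KT26} D.~Karni and E.~Tsfadia. Private component-by-component learning. arXiv:2610.05102, 2026.
\bibitem[LR05]{LR05} E.~L.~Lehmann and J.~P.~Romano. \emph{Testing Statistical Hypotheses}. Springer, third edition, 2005.
\bibitem[MT07]{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem[NTY25]{NTY25} K.~Nissim, E.~Tsfadia, and C.~Yan. Differentially private quasi-concave optimization: bypassing the lower bound and application to geometric problems. arXiv:2504.19001, 2025.
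\bibitem[Sch86]{Sch86} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem[SS11]{SS11} D.~A.~Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM J.\ Comput.}, 40(6), 2011.
\bibitem[SU16]{SU16} T.~Steinke and J.~Ullman. Between pure and approximate differential privacy. \emph{J.\ Privacy and Confidentiality}, 7(2), 2016.
\bibitem[Tro12]{Tro12} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found.\ Comput.\ Math.}, 12(4), 2012.
\bibitem[Tyl87]{Tyl87} D.~E.~Tyler. A distribution-free $M$-estimator of multivariate scatter. \emph{Ann.\ Statist.}, 15(1), 1987.
\end{thebibliography}

\end{document}
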